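# MINIMAX RISK AND MODEL SELECTION FOR REGRESSION WITH FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression in which each design point may depend on the past, the loss being the squared empirical distance. For a linear model we build a recursive estimator whose risk equals $\sigma^2\mathbb E[D_n^*]/n$ for every such design, where $D_n^*$ is an explicit function of the successive leverages. This quantity takes the place of the dimension. For Gaussian errors and every fixed design to which one predictable regressor is added, the minimax risk is $\sigma^2D_n^*/n$, up to explicit remainders depending on a bound on the added term. Least squares can be four times worse. Over a Sobolev ellipsoid of order $\alpha>1/2$, with uniform design and Gaussian errors, one bounded predictable term multiplies Pinsker's constant by $(1+\alpha2^{-1-1/\alpha})^{2\alpha/(2\alpha+1)}$, and by $(2\alpha+2)^{2\alpha/(2\alpha+1)}$ for adaptive estimators. Finally, for bounded responses and any class of functions on a countable set, selecting between the class and an external forecast is as hard as sequential prediction. The lower bounds concern worst-case predictable designs, not stationary autoregressions.

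**Mathematics Subject Classification.** 62G08, 62C20, 62J05, 62L12.

*Keywords and phrases:* Predictable design, minimax risk, recursive least squares, Pinsker's constant, adaptive estimation, model selection.

## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be observations from the model

$$Y_i=f(X_i)+\varepsilon_i. \tag{1.1}$$

The errors are martingale differences with variance $\sigma^2$. The design is *predictable*, meaning that $X_i$ may depend in any way on what happened before time $i$. We then speak of feedback. Autoregressions, controlled systems and sequential experiments are of this type. The risk of an estimator $\hat f$ is

$$\mathbb E[\mathrm d_n^2(f,\hat f)],\qquad \mathrm d_n^2(f,t)=\frac1n\sum_{i=1}^n\big(f(X_i)-t(X_i)\big)^2 .$$

Suppose that $f$ belongs to a linear space $S$ of dimension $D$. For a fixed design of full rank, least squares has risk $\sigma^2D/n$, which is minimax for Gaussian errors. Baraud, Comte and Viennet [2] carried this benchmark over to predictable designs with sub-Gaussian errors. Their penalized least-squares estimator satisfies an oracle inequality whose variance terms are proportional to the dimensions of the models. The inequality holds on an event $\Omega_n$ on which the empirical norm is comparable to a deterministic one. They dispose of this event when the design is independent of the errors, or under mixing conditions.

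This paper asks what replaces the dimension when predictability is all that is known, which estimator attains the new benchmark, and what model selection then costs. The answer to the first question is

$$D_n^*=\sum_{i=1}^n\frac{1-\sqrt{1-h_i}}{1+\sqrt{1-h_i}},\qquad h_i=\sup_{t\in S}\frac{t(X_i)^2}{\sum_{j\le i}t(X_j)^2}, \tag{1.2}$$

with $0/0=0$. This number can be computed from the design. It is about $(D/4)\ln(n/D)$ for a balanced histogram, and it can be of order $n$ when $D=1$.

Much is known about least squares in this framework. Lai and Wei [14] bounded $n\,\mathrm d_n^2(f,\hat f)$ by a multiple of the logarithm of the largest eigenvalue of the Gram matrix, and showed by an example that the logarithm is needed. The method of mixtures gives a non asymptotic bound by a log-determinant (de la Peña *et al.* [7], Abbasi-Yadkori *et al.* [1]). Chen *et al.* [5] proved that, in dimension two or more, the loss of least squares admits no non trivial bound valid for all designs. Mikusheva and Sølvsten [18] studied the bias that feedback causes when there are many regressors.

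Lower bounds under adaptive designs, for linear functionals or groups of coefficients, are due to Khamaru *et al.* [13], Lattimore [15] and Lin *et al.* [16]. They are obtained for particular designs and up to unspecified constants. To our knowledge, the minimax risk has not been determined design by design, nor has it been observed that the factor in front of the log-determinant can be divided by four. The analogues of the theorems of Pinsker [19] and of Efromovich and Pinsker [8] also appear to be unknown under feedback.

Our results are the following.

- Recursive least squares, run with about half of its usual gain, has risk exactly $\sigma^2\mathbb E[D_n^*]/n$ for every $f\in S$ and every predictable design.
- Take any fixed design and Gaussian errors, and add one predictable regressor with a bounded coefficient. Under a mild bound on that regressor, the minimax risk is equivalent to $\sigma^2D_n^*/n$ when $D_n^*$ is large.
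- For Sobolev ellipsoids of order $\alpha>1/2$, with uniform design, Gaussian errors and one bounded predictable term, we find the exact minimax constant and the exact adaptive constant. Both exceed Pinsker's, and they differ, so that sharp adaptation is impossible.
- For bounded responses and arbitrary classes on a countable set, the price of a model in a selection problem that includes an external forecast is its risk of sequential prediction.

The main tool is a pair of matching bounds on the Bayes risk (Lemmas 7.1 and 7.2). The lower one builds two explanations of the same data, to which the design reveals opposite information.

Several ingredients are classical. The recursion for the loss follows [14]. Our gain is the factor of Potter's square-root filter [3], applied here to the estimate itself. The critical role of the gain $1/2$ is familiar in stochastic approximation [17]. Innovations are used as in Kailath [12], and Section 9 quantifies the loss of identifiability of systems in closed loop [11].

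Section 2 describes the estimator and Section 3 states the main theorems. Sobolev ellipsoids are treated in Section 4 and arbitrary models in Section 5. Sections 6 to 9 contain the proofs.

## 2. The estimation procedure

We use the following assumptions.

**(H)** There is a filtration $(\mathcal F_i)_{0\le i\le n}$ such that $X_i$ is $\mathcal F_{i-1}$-measurable, $\varepsilon_i$ is $\mathcal F_i$-measurable, $\mathbb E[\varepsilon_i|\mathcal F_{i-1}]=0$ and $\mathbb E[\varepsilon_i^2|\mathcal F_{i-1}]=\sigma^2$.

**(H$_G$)** Moreover, $\varepsilon_i$ is Gaussian and independent of $\mathcal F_{i-1}$.

The filtration may contain unobserved variables. The mechanism producing the design is unknown and may depend on $f$.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\beta\|_V^2=\beta'V\beta$, and $V^+$ is the Moore–Penrose inverse of $V$. Symmetric matrices are ordered as quadratic forms.

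Let $\varphi_1,\dots,\varphi_D$ be a basis of $S$. Write $t_\beta=\sum_j\beta_j\varphi_j$ and $x_i=(\varphi_j(X_i))_{j\le D}$. Given a deterministic matrix $V_0\ge0$, set

$$V_i=V_0+\sum_{j\le i}x_jx_j',\qquad h_i=x_i'V_i^+x_i,\qquad q_i=\sqrt{1-h_i},\qquad D_n^*=\sum_{i=1}^n\frac{1-q_i}{1+q_i}.$$

Unless otherwise stated $V_0=0$, which gives (1.2). If $V_0$ is invertible, then $q_i^2=\det V_{i-1}/\det V_i$, and therefore

$$D_n^*=\sum_{i=1}^n\tanh\Big(\frac14\ln\frac{\det V_i}{\det V_{i-1}}\Big)\le\frac14\ln\frac{\det V_n}{\det V_0}. \tag{2.1}$$

For $\rho\in[0,1]$, start from $\hat\beta_0=0$ and define

$$\hat\beta_i=\hat\beta_{i-1}+\frac{1}{1+\rho q_i}\,V_i^+x_i\,\big(Y_i-x_i'\hat\beta_{i-1}\big),\qquad \hat f_\rho=t_{\hat\beta_n}. \tag{2.2}$$

The value $\rho=0$ gives least squares, or ridge regression if $V_0\neq0$. For $\rho=1$ and a small leverage, the correction is about half the usual one.

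## 3. Main theorems

**Theorem 3.1.** *Consider Model (1.1) under* **(H)**.

*(i) If $\rho=1$ and $f=t_\beta$, then for any $V_0\geq 0$,*
$$\mathbb E\|\hat\beta_n-\beta\|_{V_n}^2=\|\beta\|_{V_0}^2+\sigma^2\mathbb E[D_n^*].$$
*In particular, for $V_0=0$,*
$$\mathbb E[\mathrm d_n^2(f,\hat f_1)]=\sigma^2\,\frac{\mathbb E[D_n^*]}{n}. \tag{3.1}$$

*(ii) If $\rho<1$ and $V_0=0$, then for any function $f$,*
$$\mathbb E^{1/2}[\mathrm d_n^2(f,\hat f_\rho)]\le\Big(1+\frac1{\sqrt{1-\rho^2}}\Big)\inf_{t\in S}\mathbb E^{1/2}[\mathrm d_n^2(f,t)]+\frac{2\sigma}{1+\rho}\sqrt{\frac{\mathbb E[D_n^*]}n}.$$

*(iii) Let $\rho<1$, $f=t_\beta$ and $V_0$ be invertible. Assume that $\mathbb E[e^{u\varepsilon_i}|\mathcal F_{i-1}]\le e^{u^2s^2/2}$ for all $u$ and $i$. Then for $\xi>0$, with probability at least $1-e^{-\xi}$, for all $i\le n$,*
$$\|\hat\beta_i-\beta\|_{V_i}^2\le\|\beta\|_{V_0}^2+\frac{s^2}{(1+\rho)^2}\ln\frac{\det V_i}{\det V_0}+\frac{2s^2\xi}{1-\rho^2}. \tag{3.2}$$

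To show that $D_n^*$ is the right quantity for each design, we freeze the $X_i$'s and let the feedback act through a single real regressor:

$$Y_i=\mu_i+\varepsilon_i,\qquad \mu_i=f(X_i)+\theta Z_i, \tag{3.3}$$

where $Z_i$ is observed and $\mathcal F_{i-1}$-measurable. An estimator is now any measurable function $\hat\mu$ of the observations with values in $\mathbb R^n$. Its risk is $n^{-1}\mathbb E|\mu-\hat\mu|^2$.

**Theorem 3.2.** *Let $S$ be any finite dimensional space and $X_1,\dots,X_n$ any deterministic points. Let $h_i$ and $D_n^*$ be given by (1.2). For $T>0$, let $\mathcal R_n$ be the minimax risk in Model (3.3) under* **(H$_G$)** *with known $\sigma$, over all $f\in S$, all $|\theta|\le1$ and all predictable $Z$ such that*
$$\min_{t\in S}\sum_{i=1}^n\big(Z_i-t(X_i)\big)^2\le T\sigma^2\quad a.s. \tag{3.4}$$
*Then*
$$D_n^*\Big(1-\frac{3D_n^*}{T}\Big)\le\frac{n\mathcal R_n}{\sigma^2}\le D_n^*+1+\frac14\ln(1+T). \tag{3.5}$$
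*The upper bound is attained by (2.2) with $\rho=1$, regressors $(x_i,Z_i)$ and $V_0=\mathrm{diag}(0,\dots,0,\sigma^2)$. The maximal risk of ordinary least squares on these regressors is at least $\sigma^2n^{-1}\sum_ih_i$.*

**Comments**

- By (3.5), $\mathcal R_n\sim\sigma^2D_n^*/n$ whenever $D_n^*=o(T)$ and $\ln T=o(D_n^*)$.
- For a histogram with $n/D$ points in each of $D$ cells, $D_n^*=D\sum_{i\le n/D}(\sqrt i-\sqrt{i-1})^2$. Take $T=n$ and let $D$ and $n/D$ tend to infinity. The minimax risk is then equivalent to $\sigma^2D\ln(n/D)/(4n)$, and least squares is asymptotically at least four times worse.
- For $D=1$ and $x_i=\lambda^i$ with $\lambda>1$, we have $D_n^*/n\to(\lambda-1)/(\lambda+1)$. Taking $T=n^2$, no estimator is uniformly consistent, although there are only two regressors.
- For $\rho=0$, Inequality (3.2) is a form of the bound of [1, 7]. When the log-determinant dominates, taking $\rho$ close to $1$ nearly halves the radius of the confidence ellipsoid.
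- The risk (3.1) is paid even when there is no feedback, in which case least squares is better. No lower bound is claimed for ergodic autoregressions, which under smoothness conditions are locally equivalent to ordinary regression [10].

The least favourable regressor in Theorem 3.2 depends on $f$. The next result uses neither this freedom nor an added regressor.

**Proposition 3.3.** *Fix $D\ge2$. Let $\mathcal B$ be the set of polynomials of degree less than $D$ whose coefficient vector has norm at most $1$. Let the errors be i.i.d. $\mathcal N(0,1)$. For each $n$ there is a rule giving $X_i\in[0,1]$ as a function of $Y_1,\dots,Y_{i-1}$ such that every estimator satisfies*
$$\sup_{f\in\mathcal B}\mathbb E_f^{1/2}[\mathrm d_n^2(f,\hat f)]+\mathbb E_0^{1/2}[\mathrm d_n^2(0,\hat f)]\ge(1-o(1))\sqrt{\frac{(D-1)\ln n}{n}}.$$

Together with Theorem 3.1(i) for $V_0=I$ and (2.1), this places the minimax risk over $\mathcal B$ and all predictable designs between $(D-1-o(1))\ln n/(4n)$ and $(D+o(1))\ln n/(4n)$. In particular, no estimator satisfies the inequality of [2, Theorem 3.1] with the indicator of $\Omega_n$ removed, even for straight lines.

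## 4. Minimax risk and adaptation over Sobolev ellipsoids

In this section $\sigma=1$ and $(\varphi_j)_{j\ge1}$ is the trigonometric basis of $\mathbb L_2([0,1])$. We set

$$\mathcal W(\alpha,Q)=\Big\{\sum_jf_j\varphi_j:\ \sum_jj^{2\alpha}f_j^2\le Q\Big\},\qquad \mathsf P=\big((2\alpha+1)Q\big)^{\frac1{2\alpha+1}}\Big(\frac\alpha{\alpha+1}\Big)^{\frac{2\alpha}{2\alpha+1}}.$$

Thus $\mathsf P$ is Pinsker's constant. We consider Model (3.3) under **(H$_G$)**, with $X_1,\dots,X_n$ i.i.d., uniform on $[0,1]$ and $\mathcal F_0$-measurable. For a set $F$ of functions, $R_n(\hat\mu,F)$ denotes the supremum of the risk of $\hat\mu$ over $f\in F$, $|\theta|\le1$ and all predictable $Z$ with $|Z_i|\le1$.

**Theorem 4.1.** *For $\alpha>1/2$ and $Q>0$,*
$$\lim_{n\to\infty}n^{\frac{2\alpha}{2\alpha+1}}\inf_{\hat\mu}R_n\big(\hat\mu,\mathcal W(\alpha,Q)\big)=\big(1+\alpha\,2^{-1-1/\alpha}\big)^{\frac{2\alpha}{2\alpha+1}}\,\mathsf P.$$

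**Theorem 4.2.** *Set $\mathsf A=(2\alpha+2)^{2\alpha/(2\alpha+1)}\mathsf P$.*

*(i) There is a sequence of estimators $\tilde\mu$ such that $R_n(\tilde\mu,\{0\})=O(\ln^3n/n)$ and, for all $\alpha>1/2$ and $Q>0$,*
$$\limsup_{n\to\infty}n^{\frac{2\alpha}{2\alpha+1}}R_n\big(\tilde\mu,\mathcal W(\alpha,Q)\big)\le\mathsf A.$$

*(ii) Let $\alpha>1/2$ and $Q>0$. If $R_n(\hat\mu,\{0\})=o(n^{-2\alpha/(2\alpha+1)})$, then*
$$\liminf_{n\to\infty}n^{\frac{2\alpha}{2\alpha+1}}R_n\big(\hat\mu,\mathcal W(\alpha,Q)\big)\ge\mathsf A.$$

**Comments**

- The condition in (ii) holds for any estimator that is rate optimal on one smoother ellipsoid. Hence $\mathsf A$ is the exact adaptive constant. Without feedback, adaptation is free [8].
- For $\alpha=2$, the two factors multiplying $\mathsf P$ are about $1.53$ and $4.19$. Both tend to infinity with $\alpha$, and their ratio tends to $4$.
- The estimator of Theorem 4.2 is explicit. That of Theorem 4.1 comes from a minimax theorem.

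## 5. The price of model selection

The estimator of Theorem 4.2 is a *predictor*: its $i$-th coordinate uses only what is observed before $Y_i$. For bounded responses, the optimality of predictors is a general fact.

Let $Y_i\in[-1,1]$ be adapted and set $\mu_i=\mathbb E[Y_i|\mathcal F_{i-1}]$. We observe predictable variables $X_i\in\mathcal X$ and $Z_i\in[-1,1]$, where $\mathcal X$ is countable. Let $(F_m)_{m\in\mathcal M}$ be a finite collection of arbitrary classes of functions from $\mathcal X$ to $[-1,1]$.

Model $m$ states that $\mu_i=f(X_i)$ for all $i$, for some $f\in F_m$. An additional model, numbered $0$, states that the forecast $Z$ is correct, that is $\mu_i=Z_i$ for all $i$. Let $r_m(\hat\mu)$ be the maximal risk of $\hat\mu$ over all laws in model $m$. Let $\Pi_m$ be the infimum of $r_m(p)$ over predictors of the form $p_i=p_i(X_1,\dots,X_i,Y_1,\dots,Y_{i-1})$, and set $\Pi_0=0$.

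**Theorem 5.1.** *(i) If $\sum_{m\in\mathcal M\cup\{0\}}e^{-L_m}\le1$, there is an estimator $\tilde\mu$ such that $r_m(\tilde\mu)\le\Pi_m+18L_m/n$ for all $m\in\mathcal M\cup\{0\}$.*

*(ii) Every estimator satisfies $\sqrt{r_m(\hat\mu)}+\sqrt{r_0(\hat\mu)}\ge\sqrt{\Pi_m}$ for all $m\in\mathcal M$.*

**Comments**

- If $r_0(\hat\mu)=o(\Pi_m)$, then $r_m(\hat\mu)\ge(1-o(1))\Pi_m$. This is attained when $L_0+L_m=o(n\Pi_m)$. We thus obtain a minimax justification of the predictive principles of Dawid [6] and Rissanen [21].
- Sequential prediction is studied through sequential complexities [20], which can be far larger than the usual ones. For the functions $x\mapsto\frac12\mathrm{sign}(x-a)$ on the dyadic rationals, a bisection design gives $\Pi_m\ge1/4$. On any fixed design the minimax risk is $O(\ln n/n)$.

## 6. Proof of Theorem 3.1

Fix $\beta$ and set

$$\Phi_i=\|\beta-\hat\beta_i\|_{V_i}^2,\qquad u=x_i'(\beta-\hat\beta_{i-1}),\qquad y=Y_i-x_i'\hat\beta_{i-1}.$$

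Then $y-u=b_i+\varepsilon_i$, where $b_i=f(X_i)-t_\beta(X_i)$. Write $q=q_i$ and $k=1/(1+\rho q)$. Since $x_i$ lies in the range of $V_i$, (2.2) gives

$$\Phi_i-\Phi_{i-1}=u^2-2kuy+k^2(1-q^2)y^2. \tag{6.1}$$

The variables $u$, $q$ and $b_i$ are $\mathcal F_{i-1}$-measurable and $\Phi_i\ge0$. The conditional expectations below therefore need no moment condition on the design.

*(i)* Here $b_i=0$. With $d=(1-q)/(1+q)$, we have $2k=1+d$ and $k^2(1-q^2)=d$. Hence

$$\Phi_i-\Phi_{i-1}=d\,\varepsilon_i^2-(1-d)u\,\varepsilon_i .$$

Its conditional expectation is $d\sigma^2$. We conclude by summing over $i$.

*(ii)* Set $\kappa=(\rho+q)/(1+\rho q)\in[0,1]$. One checks that $1-(1-\rho^2)k=\rho\kappa$ and $1-(1-\rho^2)k^2(1-q^2)=\kappa^2$. Thus (6.1) becomes

$$(1-\rho^2)(\Phi_i-\Phi_{i-1})=(y-u)^2-(\rho u-\kappa y)^2. \tag{6.2}$$

The right-hand side has conditional expectation at most $b_i^2+(1-\kappa^2)\sigma^2$. Moreover,

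$$\frac{1-\kappa^2}{1-\rho^2}=\frac{1-q^2}{(1+\rho q)^2}\le\frac4{(1+\rho)^2}\,\frac{1-q}{1+q}.$$

Summing over $i$, we get

$$\mathbb E[\mathrm d_n^2(t_\beta,\hat f_\rho)]\le\frac{\mathbb E[\mathrm d_n^2(f,t_\beta)]}{1-\rho^2}+\frac{4\sigma^2\,\mathbb E[D_n^*]}{(1+\rho)^2\,n},$$

and the triangle inequality gives the result.

*(iii)* By scaling, take $s=1$. Now $b_i=0$ and $q>0$, so that $\kappa>0$. The right-hand side of (6.2) is a polynomial of degree at most two in $\varepsilon_i$, in which $\varepsilon_i^2$ has coefficient $1-\kappa^2\ge0$. For $a\ge0$, the function $e^{a\varepsilon^2/2}$ is a Gaussian mixture of the functions $e^{v\varepsilon}$. The conditional exponential moment is therefore at most its value for a standard Gaussian error:

$$\mathbb E\Big[e^{(1-\rho^2)(\Phi_i-\Phi_{i-1})/2}\,\Big|\,\mathcal F_{i-1}\Big]\le\frac1{\sqrt{2\pi}}\int e^{-(\rho u-\kappa y)^2/2}\,\mathrm dy=\frac1\kappa.$$

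As a function of $\ln(1/q)$, the quantity $\ln(1/\kappa)$ vanishes at $0$ and has derivative

$$\frac{1-\rho^2}{1+\rho^2+\rho(q+1/q)}\le\frac{1-\rho}{1+\rho}.$$

Consequently

$$\exp\Big(\frac{1-\rho^2}2(\Phi_i-\Phi_0)-\frac{1-\rho}{2(1+\rho)}\ln\frac{\det V_i}{\det V_0}\Big)$$

is a nonnegative supermartingale starting from $1$. Its maximal inequality is (3.2). □

## 7. Proof of Theorem 3.2

By scaling, we take $\sigma=1$.

### 7.1. Two key lemmas

Let $x_1,\dots,x_n$ be deterministic vectors and $V_i=\sum_{j\le i}x_jx_j'$. We call a sequence $\Sigma=(\Sigma_1,\dots,\Sigma_{n+1})$ of nonnegative symmetric matrices *admissible* if, with $c_i=x_i'\Sigma_ix_i$,

$$\Delta_i:=\Sigma_i-\frac{\Sigma_ix_ix_i'\Sigma_i}{1+c_i}-\Sigma_{i+1}\ge0,\qquad 1\le i\le n. \tag{7.1}$$

For invertible matrices this means $\Sigma_{i+1}^{-1}\ge\Sigma_i^{-1}+x_ix_i'$. Equality is the Kalman recursion, and $\Delta_i$ represents the extra information revealed by the design. We set $g_i=\Sigma_ix_i/(1+c_i)$ and

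$$\mathcal V(\Sigma)=\sum_{i=1}^n\frac{c_i-x_i'\Sigma_iV_{i-1}\Sigma_ix_i}{1+c_i}. \tag{7.2}$$

Given an admissible sequence, replace $\Sigma_{n+1}$ by $0$, which does not change $\mathcal V$. Take independent variables $W_i\sim\mathcal N(0,1+c_i)$, $\zeta_i\sim\mathcal N(0,\Delta_i)$ and $\theta$ uniform on $\{-1,1\}$. With $A_i=\sum_{j\le i}g_jW_j$ and $B_i=\sum_{j\le i}\zeta_j$, define

$$\beta=A_n+\theta B_n,\qquad Z_i=-x_i'B_{i-1},\qquad Y_i=x_i'A_{i-1}+W_i,\qquad U_i=x_i'(B_n-B_{i-1}).$$

**Lemma 7.1.** *Given $\theta$, $\beta\sim\mathcal N(0,\Sigma_1)$. Given $(\beta,\theta)$, the data follow Model (3.3) under* **(H$_G$)**, *with $\mu_i=x_i'\beta+\theta Z_i$. For every estimator and every event $\mathcal E\in\sigma(W,\zeta)$,*
$$\mathbb E\big[|\mu-\hat\mu|^2\mathbb 1_{\mathcal E}\big]\ge\mathbb E\big[|U|^2\mathbb 1_{\mathcal E}\big].$$
*Finally, $\mathbb E|U|^2=\mathcal V(\Sigma)$ and $\mathbb E|U|^4\le3\mathcal V(\Sigma)^2$.*

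*Proof.* Condition on $\theta$, so that all the variables are jointly Gaussian. Set

$$R_i=\beta-A_{i-1}-\theta B_{i-1}=\sum_{j\ge i}(g_jW_j+\theta\zeta_j).$$

By (7.1), $R_i$ has covariance $\Sigma_i$, and $\mathbb E[R_iW_i]=\Sigma_ix_i$. Hence $\varepsilon_i=Y_i-\mu_i=W_i-x_i'R_i$ has variance $1$. It is uncorrelated with $R_i$ and with $(W_j,\zeta_j)_{j<i}$. Thus **(H$_G$)** holds for $\mathcal F_i=\sigma(\beta,\theta,(W_j,\zeta_j)_{j\le i})$, and $Z$ is predictable.

Next, $\mu_i=x_i'A_n+\theta U_i$, whereas the observations are functions of $(W,\zeta)$ only. Averaging over $\theta$ gives the inequality.

Lastly, the covariance of $R_i$ yields $\mathbb E[U_i^2]=c_i-\sum_{j\ge i}(1+c_j)(x_i'g_j)^2$. Summing over $i$ and exchanging the two sums gives (7.2). The bound on the fourth moment holds for any centered Gaussian vector. □

We shall use this lemma under a constraint on $Z$. Suppose that, on $\mathcal E$, the constraint holds and $\beta$ lies in the parameter set. The first time at which $Z$ would violate the constraint is predictable. From that time on, we replace $Z_i$ by a predictable value that respects it, and we define $Y_i$ by (3.3) with the same errors. For (3.4), this value is given by the least-squares fit of the previous $Z_j$'s. For the constraint $|Z_i|\le1$, it is $0$. Nothing changes on $\mathcal E$, so that

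$$n\times(\text{minimax risk})\ \ge\ \mathbb E\big[|U|^2\mathbb 1_{\mathcal E}\big]. \tag{7.3}$$

The second lemma, needed in Section 8, shows that this construction is essentially the worst possible.

**Lemma 7.2.** *Assume* **(H$_G$)** *and let $\mu_i=x_i'\beta+\theta Z_i$, where $(\beta,\theta)$ is random and $\mathcal F_0$-measurable. Suppose that $\mathbb E|\beta|^2<\infty$, that $\theta$ takes at most $M$ values and that $|\mu_i|\le b$. Then there is an admissible sequence with $\Sigma_1\le\mathbb E[\beta\beta']$ such that*
$$\inf_{\hat\mu}\mathbb E^{1/2}|\mu-\hat\mu|^2\le\sqrt{\mathcal V(\Sigma)}+\sqrt{2(1+b^2)\ln M}.$$

*Proof.* Let $\mathcal O_i=\sigma(Z_1,\dots,Z_i,Y_1,\dots,Y_{i-1})$ and $\mathcal O_i^*=\mathcal O_i\vee\sigma(\theta)$, with $Z_{n+1}=0$. Set

$$R_i=\beta-\mathbb E[\beta|\mathcal O_i^*],\qquad\Sigma_i=\mathbb E[R_iR_i'],\qquad W_i=Y_i-\mathbb E[Y_i|\mathcal O_i^*]=x_i'R_i+\varepsilon_i.$$

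The $W_i$'s are orthogonal, with variances $1+c_i$. The vector $R_i-g_iW_i$ is the error of an $\mathcal O_{i+1}^*$-measurable estimator of $\beta$. Its covariance therefore dominates $\Sigma_{i+1}$, which is (7.1).

The covariance $\mathbb E[\varepsilon_jW_i]$ equals $0$ for $j>i$ and $1$ for $j=i$. For $j<i$ it equals $-x_j'\Sigma_ix_i$, because $\varepsilon_j=W_j-x_j'R_j$ and $R_j-R_i$ is $\mathcal O_i^*$-measurable. Let $\bar W_i=W_i/\sqrt{1+c_i}$ and $H=\mathbb E[\varepsilon\bar W']$. Both $\varepsilon$ and $\bar W$ have identity covariance. Thus $H$ has operator norm at most $1$, and

$$\mathbb E|\varepsilon-H\bar W|^2=n-\mathrm{tr}(HH')=\mathcal V(\Sigma).$$

It remains to replace $W_i$ by the observable $W_i^o=Y_i-\mathbb E[Y_i|\mathcal O_i]$. Given $\mathcal O_i$, the variable $Y_i$ is sub-Gaussian with variance factor $1+b^2$. The variational formula for entropy then gives

$$\mathbb E(W_i^o-W_i)^2\le2(1+b^2)\,I(\theta;Y_i|\mathcal O_i),$$

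where $I$ denotes conditional mutual information. By the chain rule, these informations sum to at most $\ln M$. The estimator $\hat\mu=Y-H\big(W_i^o/\sqrt{1+c_i}\big)_{i\le n}$ satisfies the bound. □

### 7.2. Proof of Theorem 3.2

For $\eta>0$, a superscript $\eta$ indicates quantities computed with $V_i^\eta=\eta I+V_i$. We have $h_i^\eta\to h_i$ as $\eta\to0$.

**Claim 1:** *The lower bound in (3.5) holds.*

*Proof.* Write $q=q_i^\eta$, so that $x_i'(V_{i-1}^\eta)^{-1}x_i=q^{-2}-1$. Define

$$\Sigma_i^{-1}=2V_{i-1}^\eta+\frac q{1+q}\,x_ix_i'\quad(i\le n),\qquad\Sigma_{n+1}=0.$$

This sequence is admissible, since $\Sigma_i^{-1}+x_ix_i'\le2V_i^\eta\le\Sigma_{i+1}^{-1}$ for $i<n$. The Sherman–Morrison formula gives

$$\Sigma_ix_i=\frac q{1+q}(V_{i-1}^\eta)^{-1}x_i,\qquad1+c_i=\frac1q,\qquad x_i'\Sigma_iV_{i-1}^\eta\Sigma_ix_i=\frac{1-q}{1+q}.$$

The $i$-th term of (7.2) is therefore

$$\frac{1-q}{1+q}+\eta\,q\,|\Sigma_ix_i|^2.$$

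Let $\eta\to0$. If $h_i<1$, then $x_i$ lies in the range of $V_{i-1}$, so $\Sigma_ix_i$ stays bounded and the second part vanishes. If $h_i=1$, the first part tends to $1$, while the whole term is at most $1$ by (7.2). Hence $\mathcal V(\Sigma)\to D_n^*$.

Since $Z_i=U_i-x_i'B_n$, Constraint (3.4) holds on $\mathcal E=\{|U|^2\le T\}$. By (7.3),

$$n\mathcal R_n\ge\mathbb E|U|^2-\frac{\mathbb E|U|^4}T\ge\mathcal V-\frac{3\mathcal V^2}T,$$

and we pass to the limit. □

**Claim 2:** *The upper bound in (3.5) holds.*

*Proof.* Let $\tilde V_i$ be the Gram matrix of the regressors $(x_j,Z_j)_{j\le i}$, started from $\mathrm{diag}(\eta I,1)$. Let $\tilde D_n^*$ be the corresponding quantity. By the Schur complement formula,

$$\det\tilde V_i=\omega_i\det V_i^\eta,\qquad\omega_i=1+\min_\beta\Big\{\eta|\beta|^2+\sum_{j\le i}(Z_j-x_j'\beta)^2\Big\}.$$

The sequence $(\omega_i)$ is nondecreasing and $\tanh$ is $1$-Lipschitz. Thus (2.1) yields $\tilde D_n^*\le D_n^{*\eta}+\frac14\ln\omega_n$. Letting $\eta\to0$, we obtain $\tilde D_n^*\le D_n^*+\frac14\ln(1+T)$ for $\eta=0$. We conclude by Theorem 3.1(i), in which the initial term is $\theta^2\le1$. □

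**Claim 3:** *The maximal risk of least squares is at least $n^{-1}\sum_ih_i$.*

*Proof.* Let $P$ be the orthogonal projector onto $\{(t(X_i))_{i\le n}:t\in S\}$. For $y\in\mathbb R^n$, set

$$\ell_i(y)=x_i'V_{i-1}^+\sum_{j<i}x_jy_j,\qquad e_i(y)=q_i\big(y_i-\ell_i(y)\big).$$

These recursive residuals satisfy $|e(y)|^2=|y-Py|^2$ (see [4]).

Take $f=0$ and $\theta=0$, and define $Z$ recursively by $Z_i=\ell_i(Z)-\ell_i(\varepsilon)$. Then $e_i(\varepsilon)=q_i\varepsilon_i+e_i(Z)$ and $\mathbb E[e_i(Z)^2]=h_i\mathbb 1_{h_i<1}$. The squared norm of the least-squares fit is at least

$$|P\varepsilon|^2+2\langle e(Z),e(\varepsilon)\rangle-|e(Z)|^2.$$

The rank of $P$ is the number of indices with $h_i=1$, so this expression has expectation $\sum_ih_i$.

Multiplying $Z$ by a positive constant does not change the fit. We let this constant tend to $0$, enforce (3.4) as in Section 7.1, and use monotone convergence. □

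## 8. Proof of Theorem 4.1

Set $r=n^{1/(2\alpha+1)}$. The constants $C$ and $c$ are positive and depend only on $\alpha$ and $Q$.

Take $J=\lfloor n^\gamma\rfloor$, where $\gamma$ is the midpoint of $(1/(2\alpha),1)$, and let $x_i=(\varphi_j(X_i))_{j\le J}$. Then $|x_i|^2\le2J$.

For a fixed integer $L$, cut $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_L$ whose sizes are within $1$ of $N=n/L$. With $\eta=1/\ln n$, let

$$\Omega=\Big\{(1-\eta)N\,I\le\sum_{i\in I_l}x_ix_i'\le(1+\eta)N\,I\ \text{ for all } l\Big\}.$$

By the matrix Chernoff inequality [22], $\mathbb P(\Omega^c)\le2LJe^{-c\eta^2N/J}\le n^{-2}$ for $n$ large.

We shall meet two concave functions. They are $\chi_2(s)=\ln(1+s)$ and

$$\chi_1(s)=\frac s{1+s}\quad\text{if }s\le1,\qquad\chi_1(s)=\frac12+\frac14\ln s\quad\text{if }s\ge1.$$

Let $\mathsf C_1$ be the limit stated in Theorem 4.1, and let $\mathsf C_2=\mathsf A$.

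**Claim 4:** *Let $(\chi,\mathsf C)$ be $(\chi_1,\mathsf C_1)$ or $(\chi_2,\mathsf C_2)$.*

*(a) For every real $n>0$, if $s_j\ge0$ and $\sum_jj^{2\alpha}s_j\le nQ$, then $\sum_j\chi(s_j)\le\mathsf Cr$.*

*(b) For $0<\delta<1$, there are numbers $s_j\in[0,1/\delta]$, vanishing for $j>Cr$, such that $\sum_jj^{2\alpha}s_j\le(1-\delta+o(1))nQ$ and $\lim_{\delta\to0}\lim_{n\to\infty}r^{-1}\sum_j\chi(s_j)=\mathsf C$.*

*Proof.* Let $\chi^*(a)=\max_{s\ge0}[\chi(s)-as]$, with maximizer $s(a)$. Both vanish for $a\ge1$. For $a\le1$, we have $\chi_2^*(a)=a-1-\ln a$ and

$$\chi_1^*(a)=(1-\sqrt a)^2\quad\text{if }a\ge\tfrac14,\qquad\chi_1^*(a)=\tfrac14\big(1-\ln(4a)\big)\quad\text{if }a\le\tfrac14.$$

Set $G=\int_0^1\chi^*(x^{2\alpha})\,\mathrm dx$ and $G_0=2\alpha^2/[(\alpha+1)(2\alpha+1)]$. Direct integration gives $G/G_0=1+\alpha2^{-1-1/\alpha}$ for $\chi_1$, and $G/G_0=2\alpha+2$ for $\chi_2$.

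Put $K=(2\alpha nQ/G)^{1/(2\alpha+1)}$ and $a_j=(j/K)^{2\alpha}$. Since $\chi^*$ is nonincreasing,

$$\sum_j\chi(s_j)\le\sum_j\chi^*(a_j)+nQK^{-2\alpha}\le KG+nQK^{-2\alpha}=KG\Big(1+\frac1{2\alpha}\Big)=\mathsf Cr. \tag{8.1}$$

This proves (a).

Since $(\chi^*)'(a)=-s(a)$, an integration by parts gives $\int_0^1x^{2\alpha}s(x^{2\alpha})\,\mathrm dx=G/(2\alpha)$. It follows that $\int_0^1\chi(s(x^{2\alpha}))\,\mathrm dx=G(1+1/(2\alpha))$. We obtain (b) by taking $s_j=(1-\delta)\min(s(a_j),1/\delta)$ and using Riemann sums. □

In the situation of (b), let $\beta$ have independent coordinates $\beta_j\sim\mathcal N(0,s_j/n)$. The variance of $\sum_jj^{2\alpha}\beta_j^2$ is $O(1/r)$, whence

$$\mathbb P\big(t_\beta\in\mathcal W(\alpha,Q)\big)\to1. \tag{8.2}$$

**Claim 5:** *Let $L\ge2$ and work on $\Omega$. Let $\Sigma$ be admissible, and suppose that $\tau_j=(\Sigma_1)_{jj}$ satisfies $\sum_jj^{2\alpha}\tau_j\le Q$. Let $\Gamma_l=\Sigma_{1+\max I_l}$. Then*
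$$(\Gamma_l)_{jj}\le\frac{\tau_j}{1+(1-\eta)lN\tau_j} \tag{8.3}$$
*and, with $\delta_L=L^{-1/(2\alpha+1)}$, uniformly in $\Sigma$,*
$$\Big|\mathcal V(\Sigma)-\sum_{l=1}^L\big(N\,\mathrm{tr}\,\Gamma_l-lN^2\,\mathrm{tr}\,\Gamma_l^2\big)\Big|\le C\big(\sqrt{\delta_L}+o(1)\big)\,r. \tag{8.4}$$

*Proof.* The Kalman update is monotone. Hence $\Sigma_{i+1}\le(\Sigma_1^{-1}+V_i)^{-1}$, singular cases being understood by continuity. This gives $\Gamma_l\le2I/(lN)$. It also gives (8.3), by Jensen's inequality in an eigenbasis of $\Sigma_1$. Moreover,

$$0\le x_i'\Sigma_iV_{i-1}\Sigma_ix_i\le c_i,\qquad\sum_{j\le i}\ln(1+c_j)\le\ln\det(I+\Sigma_1V_i).$$

By Hadamard's inequality and Claim 4(a) for $\chi_2$, the first block contributes at most $\sum_j\ln(1+2N\tau_j)\le C\delta_Lr$ to $\mathcal V$. In the same way, (8.3) gives

$$N\,\mathrm{tr}\,\Gamma_1\le C\delta_Lr,\qquad\sum_lN\,\mathrm{tr}\,\Gamma_l\le2\sum_j\ln(1+n\tau_j)\le Cr,\qquad lN^2\,\mathrm{tr}\,\Gamma_l^2\le2N\,\mathrm{tr}\,\Gamma_l.$$

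We may therefore ignore the first block on both sides of (8.4).

For $l\ge2$ and $i\in I_l$, we have $\Gamma_l\le\Sigma_i\le\Gamma_{l-1}$. In particular $c_i\le4J/N\to0$, so the denominators in (7.2) are $1+o(1)$. By telescoping,

$$\Big|\sum_{l\ge2}\sum_{i\in I_l}c_i-\sum_{l\ge2}N\,\mathrm{tr}\,\Gamma_l\Big|\le C(\delta_L+\eta)\,r.$$

Next, $x_i'\Sigma_iV_{i-1}\Sigma_ix_i$ differs from $lN|\Sigma_ix_i|^2$ by at most

$$(1+\eta l)N|\Sigma_ix_i|^2\le\frac{2(1+\eta l)}{l-1}\,c_i.$$

These differences sum to at most $C(\delta_L\ln L+\eta)r$.

Finally, $|(\Sigma_i-\Gamma_l)x_i|^2\le\frac2{(l-1)N}\,x_i'(\Gamma_{l-1}-\Gamma_l)x_i$, so that

$$\sum_{l\ge2}lN\sum_{i\in I_l}|(\Sigma_i-\Gamma_l)x_i|^2\le8N\,\mathrm{tr}\,\Gamma_1\le C\delta_Lr.$$

Since $\sum_{i\in I_l}|\Gamma_lx_i|^2=(1+O(\eta))N\,\mathrm{tr}\,\Gamma_l^2$, the Cauchy–Schwarz inequality shows that replacing $\Sigma_i$ by $\Gamma_l$ costs at most $C\sqrt{\delta_L}\,r$. □

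For $u\ge0$ and $s>0$, the maximum of $v-uv^2$ over $0\le v\le s/(1+us)$ is attained at

$$v(u,s)=\min\Big(\frac s{1+us},\frac1{2u}\Big).$$

The maximal value $\phi(u,s)$ is $s/(1+us)^2$ if $us\le1$, and $1/(4u)$ otherwise. It is decreasing in $u$, equals $s$ at $u=0$, and has integral $\chi_1(s)$ over $[0,1]$. Hence

$$\chi_1(s)-\frac sL\le\frac1L\sum_{l=1}^L\phi(l/L,s)\le\chi_1(s). \tag{8.5}$$

**Claim 6:** *The limit inferior in Theorem 4.1 is at least $\mathsf C_1$.*

*Proof.* Take the $s_j$'s of Claim 4(b) for $\chi_1$, and keep only the coordinates for which $s_j>0$. On $\Omega$, set

$$\Gamma_l=\frac{\mathrm{diag}\big(v(l/L,s_j)\big)}{(1+\eta)n},\qquad0\le l\le L.$$

Start block $I_l$ from $\Gamma_{l-1}$, follow the Kalman recursion inside the block, and drop to $\Gamma_l$ at its end. The function $u\mapsto1/v(u,s)$ has slope at least $1$. Thus $\Gamma_l^{-1}\ge\Gamma_{l-1}^{-1}+(1+\eta)NI$, and the sequence is admissible. By (8.4) and (8.5),

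$$\mathcal V(\Sigma)\ge\sum_j\Big(\chi_1(s_j)-\frac{s_j}L\Big)-C\big(\sqrt{\delta_L}+o(1)\big)r.$$

Apply Lemma 7.1 conditionally on the design. Outside $\Omega$, draw $(\beta,\theta)$ from the same law and take $Z=0$. Then $(\beta,\theta)$ is independent of the design, as required.

Let $\mathcal E$ be the event that both $A_n\pm B_n$ lie in the ellipsoid and that $\max_i|Z_i|\le1$. Given the design, $Z_i$ is centered Gaussian with variance at most $2\,\mathrm{tr}\,\Gamma_0=O(r/n)$. Together with (8.2), this shows that the conditional probability of $\mathcal E$ tends to $1$ uniformly on $\Omega$.

By (7.3) and the bound on $\mathbb E|U|^4$, $n$ times the minimax risk is at least $(1-o(1))\inf_\Omega\mathcal V(\Sigma)$. Let $n\to\infty$, then $L\to\infty$, then $\delta\to0$. □

**Claim 7:** *The limit superior in Theorem 4.1 is at most $\mathsf C_1$.*

*Proof.* Since $\alpha>1/2$, we have $|\mu_i|\le b$ for some $b=b(\alpha,Q)$. Consider first the *reduced model*, in which $f$ is spanned by $\varphi_1,\dots,\varphi_J$, and $\theta$ and the $Z_i$'s are multiples of $1/n$.

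In this model the laws of the observations are dominated by one $\sigma$-finite measure. The estimators with values in $[-b,b]^n$ form a convex, weak\* compact set, on which each risk is convex and lower semicontinuous. By Fan's minimax theorem [9], the minimax risk over this set is attained, and equals the supremum of the Bayes risks over finite mixtures of laws.

For such a mixture, put the mixing index in $\mathcal F_0$ and note that it is independent of the design. We apply Lemma 7.2 conditionally on the design, with $M=2n+1$. On $\Omega$, Claim 5 applies.

Let $k=N(\Gamma_l)_{jj}$. By (8.3), the number $v=(1-\eta)Lk$ satisfies the constraint defining $\phi(l/L,n\tau_j)$. Therefore

$$k-lk^2\le\frac{\phi(l/L,n\tau_j)}{(1-\eta)L},$$

with $\phi(\cdot,0)=0$. Using $\mathrm{tr}\,\Gamma_l^2\ge\sum_j(\Gamma_l)_{jj}^2$, then (8.5) and Claim 4(a), we get

$$\mathcal V(\Sigma)\le\big(\mathsf C_1+C\sqrt{\delta_L}+o(1)\big)r.$$

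Outside $\Omega$, we use $\mathcal V\le n$. As $L$ is arbitrary, some estimator with values in $[-b,b]^n$ satisfies $\mathbb E|\mu-\hat\mu|^2\le(\mathsf C_1+o(1))r$ uniformly over the reduced model.

Now take a law $\mathbb P$ in the full model. Let $\bar f$ be the projection of $f$ on the first $J$ basis functions. Round $\theta$ and $Z_i$ towards zero to multiples $\bar\theta$ and $\bar Z_i$ of $1/n$. Set $\bar\mu_i=\bar f(X_i)+\bar\theta\bar Z_i$ and $w=\mu-\bar\mu$. Under

$$\mathrm d\bar{\mathbb P}=\exp\big(-\langle w,\varepsilon\rangle-|w|^2/2\big)\,\mathrm d\mathbb P,$$

the data $(X,\bar Z,Y)$ follow the reduced model with mean $\bar\mu$.

The function $(f-\bar f)^2$ is bounded by $CJ^{1-2\alpha}$, and its integral is at most $QJ^{-2\alpha}$. Hence $\mathbb E|w|^2\to0$. By Bernstein's inequality, $|w|^2\le n^{-c}$ with probability at least $1-1/n$, for $n$ large. The exponential martingale inequality gives

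$$\mathbb P\big(\langle w,\varepsilon\rangle>n^{-c/3},\ |w|^2\le n^{-c}\big)\le\exp(-n^{c/3}/2).$$

Thus $\mathrm d\mathbb P/\mathrm d\bar{\mathbb P}\le1+o(1)$ outside an event of $\mathbb P$-probability $O(1/n)$. Applying the previous estimator to $(X,\bar Z,Y)$, we obtain

$$\mathbb E|\bar\mu-\hat\mu|^2\le(\mathsf C_1+o(1))r+O(1)$$

uniformly over the full model. The triangle inequality concludes the proof. □

## 9. Proofs of Theorems 4.2 and 5.1 and of Proposition 3.3

### 9.1. Two lemmas

The first lemma is a standard aggregation bound (see Yang [23]). We recall its proof.

**Lemma 9.1.** *Let $Y_i=\mu_i+\varepsilon_i$, where $\mu_i$ is predictable and the errors satisfy the exponential condition of Theorem 3.1(iii). Let $p^m$ be finitely many predictors, let $\sum_me^{-L_m}\le1$, and suppose that $|\mu_i|\le b$ and $|p_i^m|\le b$. There is a predictor $\bar p$, built from the $p^m$'s, the $L_m$'s, $b$ and $s$, such that for all $m$,*
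$$\mathbb E|\mu-\bar p|^2\le\mathbb E|\mu-p^m|^2+(2s^2+16b^2)L_m.$$

*Proof.* Let $\lambda=1/(2s^2+16b^2)$. Set $\bar p_i=\sum_mw_i^mp_i^m$, where the probability weights $w_i^m$ are proportional to $\exp(-L_m-\lambda\sum_{j<i}(Y_j-p_j^m)^2)$.

Put $d=p_i^m-\bar p_i$ and $y=2\lambda d(\mu_i-\bar p_i)$, so that $|y|\le1/2$. Then

$$\mathbb E\Big[e^{\lambda[(Y_i-\bar p_i)^2-(Y_i-p_i^m)^2]}\,\Big|\,\mathcal F_{i-1}\Big]\le e^{y-16\lambda^2b^2d^2}\le e^{y-y^2}\le1+y.$$

The average of $y$ under the weights $w_i^m$ is zero. Multiplying over $i$, we obtain

$$\mathbb E\sum_m\exp\big(-L_m+\lambda(|Y-\bar p|^2-|Y-p^m|^2)\big)\le1.$$

Keep one term of the sum and apply Jensen's inequality. □

For the second lemma, let $Y_i=x_i'\beta+\varepsilon_i$ under $\mathbb P$. Here $\beta\sim\mathcal N(\beta_0,\Sigma)$, and the errors are i.i.d. $\mathcal N(0,1)$ and independent of $\beta$. The vector $x_i$ and a number $\nu_i$ are given functions of $Y_1,\dots,Y_{i-1}$, and possibly of observed variables independent of $(\beta,\varepsilon)$.

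Let $m_i$ and $c_i$ be the posterior mean and variance of $\mu_i=x_i'\beta$ before $Y_i$ is observed. The posterior is Gaussian and $\prod_i(1+c_i)=\det(I+\Sigma V_n)$. Let $\mathbb P_0$ be the law obtained with the same rules when $Y_i=\nu_i+\varepsilon_i$.

**Lemma 9.2.** *Suppose that $\sum_ic_i\le\bar c$ for a deterministic $\bar c=\bar c_n$, that $\mathbb E\sum_ic_i^2\to0$ and that $\mathbb P(m=\nu)\to1$. Let $\mathcal E$ be an event concerning $\beta$, with $\mathbb P(\mathcal E)\to1$. Then every estimator satisfies*
$$\Big(\mathbb E^{1/2}\big[|\mu-\hat\mu|^2\mathbb 1_{\mathcal E}\big]+\mathbb E_0^{1/2}|\nu-\hat\mu|^2\Big)^2\ge\mathbb E\ln\det(I+\Sigma V_n)-o(\bar c).$$

*Proof.* Let $\mathbb P_1$ be the law of the data when $Y_i=m_i+\varepsilon_i$. The Kullback divergence of the law of the data under $\mathbb P$ with respect to $\mathbb P_1$ is

$$\tfrac12\,\mathbb E\sum_i\big(c_i-\ln(1+c_i)\big)\le\tfrac14\,\mathbb E\sum_ic_i^2\to0.$$

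Besides, $\mathbb P_1$ and $\mathbb P_0$ coincide on $\{m=\nu\}$. We can therefore couple $\mathbb P$ and $\mathbb P_0$ so that, on an event $\mathcal A\subset\mathcal E$ of probability $1-o(1)$, the two data sets are equal and $m=\nu$.

On $\mathcal A$, we have $|\mu-m|\le|\mu-\hat\mu|+|\nu-\hat\mu|$. Now $\mathbb E|\mu-m|^2=\mathbb E\sum_ic_i\ge\mathbb E\ln\det(I+\Sigma V_n)$, and

$$\mathbb E|\mu-m|^4\le\bar c\ \mathbb E\sum_{i:\,c_i>0}\frac{(\mu_i-m_i)^4}{c_i}\le3\bar c^2.$$

The contribution of $\mathcal A^c$ to $\mathbb E|\mu-m|^2$ is thus $o(\bar c)$. □

### 9.2. Proof of Theorem 4.2

We keep the notation of Section 8, with $L=1$.

*(ii)* Take the $s_j$'s of Claim 4(b) for $\chi_2$, $\beta_0=0$ and $\Sigma=\mathrm{diag}(s_j/n)$. Let $Z_i=\nu_i$ be $m_i$ truncated to $[-1,1]$. Then $\mathbb P$ is a mixture of laws with $\theta=0$, while $\mathbb P_0$ corresponds to $f=0$ and $\theta=1$.

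We have $c_i\le2\,\mathrm{tr}\,\Sigma=O(r/n)$. Hence we may take $\bar c=O(r)$, and $\sum_ic_i^2=O(r^2/n)\to0$ because $\alpha>1/2$. Given the design, $m_i$ is centered Gaussian with variance $O(r/n)$, so that $\mathbb P(m=\nu)\to1$. On $\Omega$,

$$\ln\det(I+\Sigma V_n)\ge(1-\eta)\sum_j\chi_2(s_j).$$

Apply Lemma 9.2 with the event in (8.2), and let $\delta\to0$.

*(i)* Consider the triples $(\alpha',K,\theta')$, where $\alpha'\in(1/2,n]$ and $\theta'\in[-1,1]$ are multiples of $1/n$, and $K\in\{1,\dots,n\}$. For such a triple, set $s_j=((K/j)^{2\alpha'}-1)_+$ and $\Sigma=\mathrm{diag}(s_j/n)$. Let $m_i(y)$ be the Kalman predictor of $y_i$ for the prior $\mathcal N(0,\Sigma)$. The triple defines the predictor

$$p_i=\theta'Z_i+m_i(Y-\theta'Z).$$

Truncate these predictors at $\pm\ln n$, and let $\tilde\mu$ be their aggregate from Lemma 9.1, with equal weights. For fixed $(\alpha,Q)$ and $n$ large, truncation does not increase the loss, and aggregation adds $O(\ln^3n)$ to $\mathbb E|\mu-p|^2$.

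It remains to exhibit a good triple. For $f=0$, take $K=1$ and $|\theta'-\theta|\le1/n$.

For $f\in\mathcal W(\alpha,Q)$, take the same $\theta'$, take $\alpha'\in[\alpha,\alpha+1/n]$, and let $K$ be the integer part of the value used in (8.1) for $\chi_2$. Then $\max_ic_i\le2\,\mathrm{tr}\,\Sigma=O(1/r)$. We use the identity

$$\sum_i\frac{(y_i-m_i(y))^2}{1+c_i}=\min_\beta\Big\{\sum_i(y_i-x_i'\beta)^2+\beta'\Sigma^{-1}\beta\Big\},$$

where $\beta$ is restricted to the coordinates for which $s_j>0$. It shows that the linear map $y\mapsto y-m(y)$ has norm at most $1+o(1)$. The difference $\theta-\theta'$ therefore changes $|\mu-p|$ by $O(n^{-1/2})$, and we may assume that $\theta'=\theta$.

Now take $y_i=f(X_i)+\varepsilon_i$ and integrate the identity given the design. Since $c/(1+c)\le\ln(1+c)$, we find

$$\sum_i\frac{\mathbb E[(\mu_i-p_i)^2|X]}{1+c_i}\le\mathrm{tr}\,g(\Sigma^{1/2}V_n\Sigma^{1/2})+\min_\beta\big\{n\,\mathrm d_n^2(f,t_\beta)+\beta'\Sigma^{-1}\beta\big\},$$

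where $g(s)=\ln(1+s)-s/(1+s)$.

The function $g$ is increasing, and $g(s_j)=\chi_2^*((j/K)^{2\alpha'})$. The first term is thus at most $(1+o(1))KG$ on $\Omega$, and it is always $O(n)$. In the second term, choose $\beta_j=f_js_j/(1+s_j)$. Its expectation is then at most

$$n\sum_j\frac{f_j^2}{1+s_j}\le nQK^{-2\alpha}.$$

By (8.1), the total is at most $(\mathsf A+o(1))r$. □

### 9.3. Proof of Proposition 3.3

Let $x_i=(1,X_i,\dots,X_i^{D-1})'$. Choose disjoint closed intervals $E_0,\dots,E_{D-2}\subset[0,1]$. Choose also $\beta_0$, with $|\beta_0|<1$, such that $t_{\beta_0}$ takes nonzero values of opposite signs at the endpoints of each interval. Take $\Sigma=I/\ln^2n$ and $\nu=0$.

Let $X_i$ be the smallest zero of the current posterior mean polynomial in $E_{i\bmod(D-1)}$. If there is none, let $X_i$ be the left endpoint of that interval.

The posterior mean of $\beta$ is a martingale. By Doob's inequality, it stays in any fixed neighbourhood of $\beta_0$ with probability tending to $1$. The required zeros then exist, so that $\mathbb P(m=\nu)\to1$. Also $\mathbb P(|\beta|\le1)\to1$.

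We have $c_i\le D/\ln^2n$. For $n$ large, $\sum_ic_i\le2\ln\det(I+\Sigma V_n)\le2D\ln(1+n)$, and therefore $\sum_ic_i^2\to0$.

Finally, a nonzero polynomial of degree at most $D-2$ cannot vanish in all the intervals. By compactness, $V_n$ has $D-1$ eigenvalues larger than a positive constant times $n$. Hence

$$\ln\det(I+\Sigma V_n)\ge(D-1-o(1))\ln n,$$

and Lemma 9.2 gives the result. □

### 9.4. Proof of Theorem 5.1

The value of $\Pi_m$ is unchanged if the responses are restricted to $\{-1,1\}$. Indeed, a general response can be replaced by a random sign with mean $Y_i$. Averaging the predictions over these signs can only decrease the risk.

For binary responses, the pairs $(X_i,Y_i)_{i\le n}$ take countably many values. The predictors with values in $[-1,1]$ form a convex set, compact for the product topology, on which the risks are convex and continuous. By [9], $\Pi_m$ is attained, and it equals the supremum of the Bayes prediction risks over finite mixtures of laws of model $m$.

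For (i), apply Lemma 9.1, with $b=s=1$, to the optimal predictors together with $p^0=Z$.

For (ii), let $\delta>0$. Choose a finite mixture under which

$$p_i=\mathbb E[Y_i\,|\,X_1,\dots,X_i,Y_1,\dots,Y_{i-1}]$$

satisfies $\mathbb E|\mu-p|^2\ge n(\Pi_m-\delta)$, and set $Z_i=p_i$. The law of the observations is a mixture of laws of model $m$. With the filtration generated by the observations, it is also a law of model $0$. Therefore

$$\mathbb E^{1/2}|\mu-p|^2\le\mathbb E^{1/2}|\mu-\hat\mu|^2+\mathbb E^{1/2}|Z-\hat\mu|^2\le\sqrt{n\,r_m(\hat\mu)}+\sqrt{n\,r_0(\hat\mu)}.$$

We conclude by letting $\delta\to0$. □
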